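# The Least Wrap-Around of a Grassmannian

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grassmannian, Canonical Bases, Integral Geometry, Area-Minimizing Hypersurfaces, Vector Cross Products.

**Abstract:** Every picture of the real Grassmannian $\mathbb G(m,r)$ as a ball has an edge where it wraps around. Every rule that assigns an orthonormal basis to each subspace has a seam where it jumps. This paper asks how small these sets can be. We show that both problems have the same answer: for all $m\ge3$ and all $r$, the least area per unit volume is $\sqrt{r(m-r)/2\pi}$, up to a factor between $\sqrt{1-1/m}$ and $1$. For $r\le m/2$, our sharper lower bound is attained exactly for lines, for planes in even dimension, and in the two octonionic cases $\mathbb G(7,3)$ and $\mathbb G(8,4)$. In these cases we find every optimal seam. The usual rule, alignment to a reference subspace, is never optimal when $2\le r\le m-2$, while a polynomial-time randomized rule is asymptotically optimal.

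## 1 INTRODUCTION

Li and Pimentel-Alarcón (2023) motivate their GrassCaré embedding with the failures of two simpler representations of subspaces. The first draws $\mathbb G(3,1)$ as a hemisphere. Nearby lines can land on opposite sides of its edge, and those authors note that it is not clear how the picture should extend to other Grassmannians. The second turns an orthonormal basis of each subspace into a vector. Nearby subspaces can then receive distant vectors. GrassCaré avoids both constructions by using only the pairwise distances within a sample.

Here we ask how much of this failure is unavoidable:

> *What is the least area of the edge of a ball picture of $\mathbb G(m,r)$, or of the seam of a choice of bases, and which choices attain it?*

There is an obvious candidate. Fix a reference subspace and describe every other subspace relative to it. This breaks down on the Schubert hypersurface, where some principal angle to the reference equals $\pi/2$. For lines it gives the hemisphere, which is optimal. For $2\le r\le m-2$ it is not optimal, and it exceeds the optimum by a factor that tends to $\sqrt{\pi/2}$ as $r$ and $m-r$ grow.

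The reason is that a seam must meet every *pencil*, the loop obtained by rotating one basis vector through half a turn. A hypersurface intercepts pencils most efficiently when its normal vector, which is a matrix, has equal singular values. The normal of the Schubert hypersurface has rank one. We show that the zero set of a random alternating form is almost perfectly efficient, and that a perfectly efficient seam must come from a vector cross product.

**Paper Organization.** Section 2 gives applications and Section 3 reviews earlier work. Section 4 defines the problem and our basis rule. Section 5 states and proves the results, with one topological argument deferred to the Appendix. Section 6 evaluates the bounds, and Section 7 describes what remains open.

## 2 APPLICATIONS

**Vectorized Bases.** Any method that takes basis matrices as input inherits their seam. Our lower bound counts only the jumps that reverse orientation. At such a jump the two limiting bases differ by an orthogonal matrix of determinant $-1$, so they are at Frobenius distance at least $2$. Outside a set of codimension two, our rule jumps by exactly this amount.

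**Subspace Tracking.** Let a subspace follow a geodesic with uniformly random starting point and direction. Lemma 2 and Theorem 1 show that it meets any piecewise smooth seam at an expected rate of at least $\sqrt{1-1/m}/\pi$ per unit length. In high dimensions our rule approaches the rate $1/\pi\approx0.318$. The rate for alignment to a reference tends to $1/\sqrt{2\pi}\approx0.399$.

**Minimal Hypersurfaces.** A real Grassmannian has one nonzero mod 2 homology class of codimension one. The least seam is the least area in this class, known as the codimension-one mod 2 systole. Theorem 2 therefore identifies homologically area-minimizing hypersurfaces, including the manifold of isotropic 2-planes of the standard symplectic form.

## 3 PRIOR WORK

Ambiguous signs and bases are a familiar nuisance in data analysis (Bro et al., 2008; Lim et al., 2023). Dym et al. (2024) prove that several group actions admit no continuous choice of representatives, and Ellis (2013) gives topological lower bounds on the size of singular sets of data-analytic maps. Our concern is the sharp constant for subspaces.

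For $r=1$ the answer follows from the theorem of Berger (1972) and Fomenko (1972) that projective subspaces minimize volume mod 2. Wheeler (2026) studies the corresponding problem for Berger metrics. The value for $\mathbb G(4,2)$ follows from the isoperimetric theorem of Barthe (2001) for products of spheres. Lê (1993) developed the integral-geometric method for proving minimality and applied it to sub-Grassmannians, and Gluck et al. (1995) studied minimizing cycles in Grassmannians through calibrations.

The closest computations are those of Bürgisser and Lerario (2020), who found the area of the Schubert hypersurface. Our function $h$ below is, up to a constant, the support function of their Segre zonoid, and its maximum is the radius of that zonoid. Our Lemma 2 is a case of the kinematic formula of Howard (1993). Averaging over hyperplane sections is also classical (Edelman and Kostlan, 1995). Cross products were classified by Brown and Gray (1967), and their forms are calibrations (Harvey and Lawson, 1982). We use the subspaces on which these forms vanish, rather than those they calibrate. Our rigidity argument has a combinatorial relative in Shult (1992), who shows that a proper subset meeting every pencil either in one point or in the whole pencil is a hyperplane section.

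We know of no earlier determination of the least area, exact or asymptotic, beyond projective spaces and $\mathbb G(4,2)$.

## 4 SETUP AND FORMULATION

Let $m\ge3$, $n:=m-r$ and $d:=rn$, and write $\mathbb G=\mathbb G(m,r)$. The tangent space at $\mathbb U\in\mathbb G$ consists of the linear maps $\mathbb U\to\mathbb U^\perp$, with the Frobenius norm. The resulting geodesic distance is the one used by GrassCaré. With $\mathcal H^k$ denoting Hausdorff measure, the *area* of $S\subset\mathbb G$ is
$$\sigma(S):=\mathcal H^{d-1}(S)/\mathcal H^d(\mathbb G).$$

A *seam* is a closed set $\Sigma\subset\mathbb G$ outside which an orthonormal basis of $\mathbb U$ can be chosen continuously. Our object of study is
$$s(m,r):=\inf\{\sigma(\Sigma):\Sigma\text{ is a seam}\}.$$
A *ball picture* is a homeomorphism from an open $d$-ball onto an open subset of $\mathbb G$. Its *edge* is the complement of that subset.

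**Signs.** Let $\mathbb G^+$ be the manifold of oriented subspaces, a simply connected double cover of $\mathbb G$. We divide volumes and perimeters in $\mathbb G^+$ by its total volume, so that a set and its preimage have the same area. Write $-\mathbb U$ for the reversed orientation, and call $f$ *odd* if $f(-\mathbb U)=-f(\mathbb U)$. A closed set $Z\subset\mathbb G$ *carries a sign* if there is a locally constant odd function with values $\pm1$ outside its preimage.

Every seam carries a sign, given by the orientation of the chosen basis. Conversely, suppose that $Z$ carries a sign. Project the coordinate vectors $e_1,\dots,e_{r-1}$ onto $\mathbb U$, orthonormalize them, and let the sign select the last basis vector. The projections are dependent only on
$$Y:=\{\mathbb U:\mathbb U^\perp\cap\operatorname{span}(e_1,\dots,e_{r-1})\neq0\}.$$
This algebraic set has dimension at most $(r-2)+r(n-1)=d-2$. Hence $Z\cup Y$ is a seam with the same area as $Z$.

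Taking orthogonal complements preserves areas, sign-carrying sets and ball pictures. Thus $s(m,r)=s(m,m-r)$, and **we assume $r\le n$ from now on**.

**Linear seams.** A nonzero alternating $r$-form $\varphi$ on $\mathbb R^m$, evaluated on oriented orthonormal bases, is an odd function on $\mathbb G^+$. Its zero set $Z_\varphi\subset\mathbb G$ carries a sign. Algorithm 1 is the resulting rule.

> **Algorithm 1: Basis from a form.**
> **Input:** A subspace $\mathbb U\notin Z_\varphi\cup Y$.
> **Output:** An orthonormal basis $q_1,\dots,q_r$ of $\mathbb U$.
> **Parameter:** An alternating $r$-form $\varphi$, fixed for all inputs.
> 1. Apply Gram–Schmidt to the projections of $e_1,\dots,e_{r-1}$ onto $\mathbb U$, obtaining $q_1,\dots,q_{r-1}$.
> 2. Complete these to an orthonormal basis of $\mathbb U$ with a vector $q_r$.
> 3. If $\varphi(q_1,\dots,q_r)<0$, replace $q_r$ by $-q_r$.

For a reference basis $U_0$, the form $\varphi(U)=\det(U_0^\top U)$ gives the *Schubert hypersurface* $Z_{\det}$. It is the seam of Procrustes alignment to $U_0$ and the edge of the picture given by the Riemannian logarithm (see Bendokat et al., 2024).

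A *$k$-fold cross product* on $\mathbb R^m$ is a multilinear map $X:(\mathbb R^m)^k\to\mathbb R^m$ satisfying
$$\langle X(x_1,\dots,x_k),x_i\rangle=0\ \text{ for all } i,\qquad \|X(x_1,\dots,x_k)\|^2=\det[\langle x_i,x_j\rangle]. \tag{1}$$
For $k=0$ this means a unit vector. For $k=r-1$, the form $\langle x_1,X(x_2,\dots,x_r)\rangle$ vanishes whenever two arguments agree, so it is alternating. We call it a *cross-product form*.

**Constants.** The mean norm of a standard Gaussian vector in $\mathbb R^k$ is
$$\rho_k:=\sqrt2\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)},\qquad \sqrt{k-1/2}<\rho_k<\sqrt k, \tag{2}$$
where the lower bound is from Watson (1959). The mean absolute value of one coordinate of a uniform unit vector in $\mathbb R^k$ is $c_k:=\sqrt{2/\pi}/\rho_k$.

## 5 MAIN THEORETICAL RESULTS AND PROOFS

**Theorem 1.** *The infimum $s(m,r)$ is attained, and*
$$\frac{\sqrt r\,\rho_n}{\sqrt{2\pi}}\ \le\ s(m,r)\ \le\ \frac{\rho_d}{\sqrt{2\pi}}. \tag{3}$$
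*In particular, $\sqrt{1-1/m}\le s(m,r)/\sqrt{d/2\pi}\le1$. The area $\sigma(Z_{\det})=\rho_r\rho_n/2$ is the largest among all $Z_\varphi$, and it exceeds $s(m,r)$ whenever $r\ge2$.*

**Theorem 2.** *The lower bound in (3) is an equality if and only if*
$$r=1,\qquad r=2\text{ with }m\text{ even},\qquad (m,r)=(7,3),\qquad\text{or}\qquad(m,r)=(8,4).$$
*In these cases a seam is optimal if and only if it is the union of a set of area zero and $Z_\varphi$, for a cross-product form $\varphi$.*

Theorem 1 fixes the least seam to within about $1\%$ once $m\ge50$, whatever the value of $r$. Theorem 2 assumes no smoothness or algebraic structure of the seam: the cross product is forced by optimality.

The upper bound in (3) uses a form with $\binom mr$ coefficients. The next result replaces it by one that can be evaluated in $O(Mmr^2)$ operations.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $M\ge Cr^2(\varepsilon^{-1}+\log r)$. Let $A_1,\dots,A_M\in\mathbb R^{m\times r}$ and $g\in\mathbb R^M$ have independent standard Gaussian entries, and put $\varphi(U)=\sum_j g_j\det(A_j^\top U)$. Then*
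$$\mathbb E\,\sigma(Z_\varphi)\le(1+\varepsilon)\sqrt{d/2\pi}.$$

Finally, asking for a ball picture costs no more than asking for bases.

**Theorem 4.** *The infimum of the area of the edge, over all ball pictures of $\mathbb G(m,r)$, equals $s(m,r)$.*

Theorem 4 is proved in the Appendix. The other proofs rest on two lemmas.

**Lemma 1.** *An optimal seam exists. Every optimal seam contains a sign-carrying set $Z^*$ of area $s(m,r)$ that is a smooth embedded hypersurface outside a closed set of Hausdorff dimension at most $d-8$.*

*Proof.* Call a measurable set $E\subset\mathbb G^+$ odd if $-E$ is its complement, up to null sets. By compactness and lower semicontinuity for sets of finite perimeter (Maggi, 2012), some odd set has least perimeter $p$. The sign $f$ of a seam $\Sigma$ of finite area defines an open odd set $\{f=1\}$. Its boundary lies over $\Sigma$, so its perimeter is at most $\sigma(\Sigma)$. Hence $p\le s(m,r)$.

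Let $E$ be any odd minimizer. A modification of $E$ inside a small ball $B$ can be mirrored in $-B$, which preserves oddness and doubles the change in perimeter. So $E$ minimizes perimeter locally without any constraint. The regularity theorem for such sets (Simon, 1983, §37) says that the support of the perimeter measure is a smooth embedded hypersurface outside a closed set of dimension at most $d-8$. This support has area $p$. Outside it, the indicator of $E$ agrees almost everywhere with a locally constant function.

The image $Z^*$ of the support in $\mathbb G$ therefore carries a sign, and $Z^*\cup Y$ is a seam of area $p$. Thus $p=s(m,r)$. If $\Sigma$ is any optimal seam, then $\{f=1\}$ is an odd minimizer, and the corresponding $Z^*$ lies in $\Sigma$. $\square$

**Lemma 2.** *Let $\gamma$ be the geodesic leaving $\mathbb U_0$ with unit velocity $\xi$, and let $R$ be uniform in $O(m)$. If $S$ is a smooth embedded hypersurface with unit normal $\pm\nu$, then*
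$$\mathbb E\,\#\{t\in[0,T):R\gamma(t)\in S\}=T\int_S\mathbb E|\langle\nu(\mathbb U),\xi_{\mathbb U}\rangle|\,d\sigma(\mathbb U).$$
*Here $\xi_{\mathbb U}$ is the image of $\xi$ under a uniformly random orthogonal map taking $\mathbb U_0$ to $\mathbb U$. Moreover, $R\gamma$ almost surely misses any given set of area zero.*

*Proof.* Write $\gamma(t)=e^{t\Xi}\mathbb U_0$ with $\Xi=\xi-\xi^\top$. For the bi-invariant metric $\frac12\operatorname{tr}(A^\top B)$, the map $q(R)=R\mathbb U_0$ is a Riemannian submersion whose fibers have equal volume. Define
$$\Psi:q^{-1}(S)\times[0,T)\to O(m),\qquad \Psi(R,t)=Re^{-t\Xi}.$$
The count in the statement is the number of preimages of $R$. Right translations are isometries, so the Jacobian of $\Psi$ is the length of the component of $R\Xi$ normal to $q^{-1}(S)$. This equals $|\langle\nu,R_*\xi\rangle|$. The area formula and integration along the fibers give the identity. If instead $S$ has area zero, the image of $\Psi$ is null because $\Psi$ is Lipschitz. $\square$

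*Proof of Theorem 1.* A pencil is a closed geodesic
$$L(t)=\mathbb W\oplus\operatorname{span}(u\cos t+v\sin t),\qquad 0\le t<\pi,$$
where $\dim\mathbb W=r-1$ and $u,v$ are orthonormal vectors in $\mathbb W^\perp$. Its initial velocity is $vu^\top$. For a tangent vector $\nu$ at $\mathbb U$, put $h(\nu):=\mathbb E\|\nu u\|$, where $u$ is a uniform unit vector in $\mathbb U$. Averaging also over unit vectors $v\in\mathbb U^\perp$ gives $\mathbb E|v^\top\nu u|=c_nh(\nu)$. For a random pencil, Lemma 2 thus reads
$$\mathbb E\,\#(L\cap S)=\frac{\sqrt{2\pi}}{\rho_n}\int_Sh(\nu)\,d\sigma. \tag{4}$$

Let a unit tangent vector $\nu$ have singular values $\alpha_i$, so that $\sum\alpha_i^2=1$. In singular coordinates, concavity gives $\|\nu u\|=(\sum\alpha_i^2u_i^2)^{1/2}\ge\sum\alpha_i^2|u_i|$. Also $\mathbb E\|\nu u\|^2=1/r$. Hence
$$c_r\le h(\nu)\le1/\sqrt r. \tag{5}$$
Equality holds on the left exactly when $\nu$ has rank one, and on the right exactly when $\nu^\top\nu=I/r$.

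*Lower bound.* The lift of a pencil to $\mathbb G^+$ joins $\mathbb U$ to $-\mathbb U$. Every pencil therefore meets every sign-carrying set. Let $S$ be the smooth part of the set $Z^*$ in Lemma 1. Almost every pencil misses the singular part, so
$$1\le\mathbb E\,\#(L\cap S)=\frac{\sqrt{2\pi}}{\rho_n}\int_Sh(\nu)\,d\sigma\le\frac{\sqrt{2\pi}}{\sqrt r\,\rho_n}\,s(m,r). \tag{6}$$

*Upper bound.* We use the Kac–Rice formula (Azaïs and Wschebor, 2009, Ch. 6) in the following form. On an open set $\Omega=-\Omega\subset\mathbb G^+$, let $f$ be a smooth odd function and $a$ a smooth odd map into the unit sphere of $\mathbb R^M$. Let $g\in\mathbb R^M$ be standard Gaussian, and let $p_\tau$ be the $N(0,\tau^2)$ density. Then $0$ is almost surely a regular value of $f+\tau\langle g,a\rangle$, and
$$\mathbb E\,\sigma\{f+\tau\langle g,a\rangle=0\}=\int_\Omega p_\tau(f)\,\mathbb E\|\nabla f+\tau(Da)^\top g\|\,d\mathbb U. \tag{7}$$
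No conditioning appears, because $\|a\|=1$ makes $\langle g,a\rangle$ independent of $(Da)^\top g$.

Take $f=0$, $\tau=1$, and the Plücker map $a(\mathbb U)=u_1\wedge\dots\wedge u_r$. This map is an isometric immersion, so $(Da)^\top g$ is a standard Gaussian vector in dimension $d$. The form $\varphi=\langle g,a\rangle$ therefore satisfies $\mathbb E\,\sigma(Z_\varphi)=\rho_d/\sqrt{2\pi}$. This proves (3). The simplified bounds follow from (2) and $2n\ge m$.

*Linear seams.* Along a pencil, any nonzero form $\varphi$ restricts to $b_1\cos t+b_2\sin t$, and $b_1\neq0$ almost surely. So almost every pencil contains exactly one zero of $\varphi$, and that zero is simple. By (4) and $h>0$, the algebraic set $\{\varphi=0,\nabla\varphi=0\}$ contains no piece of hypersurface, and hence has area zero. Applying (4) to the rest of $Z_\varphi$ gives
$$\int_{Z_\varphi}h(\nu)\,d\sigma=\frac{\rho_n}{\sqrt{2\pi}}. \tag{8}$$
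By (5), $\sigma(Z_\varphi)\le\rho_n/(c_r\sqrt{2\pi})=\rho_r\rho_n/2$. The adjugate of a singular matrix has rank at most one, so the normal of $Z_{\det}$ has rank one, and equality holds for it.

Finally let $r\ge2$, and let $\nu$ be a uniformly random unit tangent vector. Then $c_d=\mathbb E|v^\top\nu u|=c_n\mathbb E\,h(\nu)>c_nc_r$. This rearranges to $\rho_d/\sqrt{2\pi}<\rho_r\rho_n/2$. $\square$

*Proof of Theorem 2.* Brown and Gray (1967) prove that, for $1\le k\le m-1$, a $k$-fold cross product on $\mathbb R^m$ exists exactly when $k=1$ and $m$ is even, when $k=m-1$, or when $(m,k)$ is $(7,2)$ or $(8,3)$. Since $r\le m/2$, the listed cases are those that admit an $(r-1)$-fold cross product.

Let $\varphi$ be a cross-product form, and let $u_1,\dots,u_r$ be an orthonormal basis of $\mathbb U\in Z_\varphi$. The unit vector $X(u_2,\dots,u_r)$ is orthogonal to $u_2,\dots,u_r$ by (1), and to $u_1$ because $\varphi(\mathbb U)=0$. It follows that $(\nabla\varphi)u_1=\pm X(u_2,\dots,u_r)$. As $u_1$ was arbitrary, $\nabla\varphi$ is a linear isometry into $\mathbb U^\perp$. Hence $Z_\varphi$ is smooth and $h(\nu)=1/\sqrt r$ on it. By (8), its area equals the lower bound in (3).

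Conversely, suppose that the lower bound is an equality, and let $\Sigma$ be an optimal seam. It suffices to show that $\Sigma\supset Z_\varphi$ for some cross-product form. Let $S$ be the smooth part of the set $Z^*\subset\Sigma$ from Lemma 1. Both inequalities in (6) are equalities, which yields two facts.

* **(a)** $\nu^\top\nu=I/r$ everywhere on $S$, by (5) and continuity.
* **(b)** No pencil meets $S$ transversally at two distinct points. Otherwise an open set of pencils would meet $S$ twice, whereas almost every pencil meets it once.

Fix a point of $S$, a basis $x^\circ$ of it, and a local defining function $F_0$ of $S$ with nonzero gradient. For $m\times r$ matrices $x=(x_1,\dots,x_r)$ near $x^\circ$, put $F(x):=F_0(\operatorname{span}x)$ and $\hat S:=\{F=0\}$. Steps 1 and 2 take place near $x^\circ$, and we shrink neighborhoods freely. Write $x_{-i}$ for $x$ without its $i$th column, and $\operatorname{vol}$ for the square root of a Gram determinant.

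*Step 1: $\hat S$ is linear in each column.* If $x=QT$ is a QR factorization, the chain rule gives $\nabla F=(\nabla F_0)\,Q\,T^{-\top}$. By (a), on $\hat S$ the matrix $\nabla F^\top\nabla F$ is a positive multiple of $(x^\top x)^{-1}$. So the columns $\partial_iF$ of $\nabla F$ are linearly independent. They are also orthogonal to $\operatorname{span}x$. Cramer's rule gives
$$\|\partial_iF\|=\mu(x)\operatorname{vol}(x_{-i})\quad\text{on }\hat S, \tag{9}$$
where $\mu>0$ does not depend on $i$.

With $x_{-i}$ fixed, the slice $\{x_i:F=0\}$ is a smooth hypersurface in $\mathbb R^m$. Suppose that its second fundamental form is nonzero somewhere. Then a small translate of a suitable tangent line crosses it twice, transversally. The direction of that line is not orthogonal to $\partial_iF$ at the crossings, so it lies outside the corresponding span. The line therefore maps injectively into a pencil, contradicting (b).

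So each slice is locally an affine hyperplane. That hyperplane passes through the origin, because $F$ is invariant under scaling $x_i$. By the implicit function theorem, there are smooth vector-valued functions $X_i$ such that
$$F_i(x):=\langle x_i,X_i(x_{-i})\rangle$$
has zero set $\hat S$. Normalize $X_i$ to have length $\operatorname{vol}(x_{-i})$ and to point along $\partial_iF$. On $\hat S$ the gradient $\nabla F_i$ is a multiple of $\nabla F$. Comparing $i$th columns with (9) shows that the multiple is $1/\mu$. Therefore
$$\nabla F_1=\dots=\nabla F_r\quad\text{on }\hat S. \tag{10}$$

*Step 2: $X_1$ is a cross product.* Fix $j\ge2$ and freeze all columns except $y=x_1$ and $z=x_j$. Write $F_1=\langle y,A(z)\rangle$ and $F_j=\langle z,B(y)\rangle$. The $y$-component of (10) says that
$$A(z)=DB(y)^\top z\qquad\text{whenever }(y,z)\in\hat S. \tag{11}$$

Fix $z$. The nearby $y$ with $(y,z)\in\hat S$ form a nonempty convex open piece $H$ of the hyperplane $A(z)^\perp$. For $y\in H$, every $z'\in B(y)^\perp$ near $z$ satisfies $(y,z')\in\hat S$. By (11), $A$ is linear on this piece of $B(y)^\perp$. So the vector-valued quadratic form $D^2A(z)$ vanishes on $B(y)^\perp$ for every $y\in H$.

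The line spanned by $B(y)$ cannot be constant on $H$. Indeed, $B(y)$ is parallel to $\partial_jF$, and hence orthogonal to $y$. A constant line would be orthogonal to all of $H$, and so parallel to $A(z)$. This contradicts the independence of $\partial_1F$ and $\partial_jF$.

Since $H$ is connected, infinitely many hyperplanes $B(y)^\perp$ occur. A quadratic form that vanishes on three distinct hyperplanes is zero. Thus $D^2A=0$, and $A$ is affine. By (11), $A(tz)=tA(z)$ for $t$ near $1$, so $A$ is linear.

We have shown that $X_1$ is separately linear on a product of balls. Expanding each argument in a basis of $\mathbb R^m$ drawn from its ball shows that $X_1$ is the restriction of a multilinear map. The identities (1) hold on an open set, by our normalization and because $\partial_1F\perp\operatorname{span}x$. They are polynomial, so they hold everywhere. Hence $S$ coincides near each of its points with $Z_\varphi$, for some cross-product form $\varphi$.

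*Step 3: from local to global.* The germ of $S$ determines its slices. It therefore determines $\pm X_1$ on an open set, and so determines $\pm\varphi$. Consequently a connected component $S_0$ of $S$ is an open subset of a single $Z_\varphi$. It is also closed in $Z_\varphi\setminus\Sigma_0$, where $\Sigma_0$ is the singular set of $Z^*$.

The manifold $Z_\varphi$ is connected. It is the image of the bundle over $\mathbb G(m,r-1)$ whose fiber at $\mathbb W$ is the projective space of $(\mathbb W\oplus\operatorname{span}X_1(\mathbb W))^\perp$. A closed set of dimension at most $d-8$ cannot disconnect it. So $S_0=Z_\varphi\setminus\Sigma_0$, and taking closures gives $Z_\varphi\subset\Sigma$. $\square$

*Proof of Theorem 3.* Put $b_j(\mathbb U):=\det(A_j^\top U)/\sqrt{r!}$ and $b:=(b_1,\dots,b_M)$. At a fixed $\mathbb U$, the matrix $A_j^\top U$ is standard Gaussian. So $b_j^2$ is distributed as a product of independent variables $\prod_{k=1}^r\chi_k^2/k$, which gives
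$$\mathbb E\,b_j^2=1,\qquad \mathbb E\,b_j^4=\kappa:=\frac{(r+1)(r+2)}2\le3r^2.$$
Differentiating $b_j$ in a unit direction $vu_i^\top$ replaces one Gaussian column by an independent one. Hence $\mathbb E\|\nabla b_j\|^2=d$.

The set $\{b=0\}$ almost surely has area zero. This follows from Fubini's theorem, since $\{b_1=0\}$ has finite area and each of its points is almost surely not a zero of $b_2$. On the complement, apply (7) conditionally on the $A_j$, with $f=0$, $\tau=1$ and $a=b/\|b\|$. We have $\mathbb E_g\|(Da)^\top g\|\le\|Da\|_F\le\|Db\|_F/\|b\|$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\,\sigma(Z_\varphi)\le\sqrt{d/2\pi}\,\big(\mathbb E\,V^{-1}\big)^{1/2},\qquad V:=\|b\|^2/M,$$
where the law of $V$ does not depend on $\mathbb U$.

From $V^{-1}=2-V+(V-1)^2/V$ and $\operatorname{Var}V\le\kappa/M$, we obtain
$$\mathbb E\,V^{-1}\le1+\frac{2\kappa}M+\big(\mathbb E\,V^{-2}\big)^{1/2}\,\mathbb P(V<1/2)^{1/2}.$$
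The bound $\mathbb E\,e^{-\lambda b_j^2}\le e^{-\lambda+\lambda^2\kappa/2}$, at $\lambda=1/(2\kappa)$, gives $\mathbb P(V<1/2)\le e^{-M/(8\kappa)}$. For $M\ge8$, the AM–GM and Jensen inequalities give
$$\mathbb E\,V^{-2}\le\big(\mathbb E|b_1|^{-4/M}\big)^M\le\big(\mathbb E|b_1|^{-1/2}\big)^8.$$
Each factor $\mathbb E(\chi_k^2/k)^{-1/4}$ is finite, and for $k\ge3$ it is at most $(k/(k-2))^{1/4}$. So $\mathbb E|b_1|^{-1/2}=O(\sqrt r)$, and
$$\mathbb E\,V^{-1}\le1+\frac{6r^2}M+O(r^2)\,e^{-M/(48r^2)}.$$
This is at most $1+\varepsilon$ when $C$ is large enough. $\square$

## 6 EXAMPLES

The table evaluates the formulas of Theorem 1. Bold entries are exact values of $s(m,r)$. The last two rows are settings from the experiments of Li and Pimentel-Alarcón (2023).

| $(m,r)$ | Lower bound | Upper bound | Alignment to a reference |
|---|---|---|---|
| $(3,1)$ | **0.500** | 0.500 | 0.500 |
| $(4,2)$ | **0.707** | 0.750 | 0.785 |
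| $(5,2)$ | 0.900 | 0.938 | 1.000 |
| $(7,3)$ | **1.299** | 1.354 | 1.500 |
| $(8,4)$ | **1.500** | 1.571 | 1.767 |
| $(50,5)$ | 5.951 | 5.977 | 7.097 |
| $(100,20)$ | 15.908 | 15.955 | 19.690 |

**Planes in Even Dimension.** Fix an orthogonal matrix $J$ with $J^2=-I$. An optimal rule runs Algorithm 1 and chooses the sign of $q_2$ so that $q_1^\top Jq_2>0$.

**The Octonionic Cases.** The associative 3-form on $\mathbb R^7$ gives $s(7,3)=3\sqrt3/4$. The Cayley 4-form on $\mathbb R^8$ gives $s(8,4)=3/2$.

## 7 CONCLUSIONS AND LIMITATIONS

The wrap-around of a Grassmannian has a sharp asymptotic size, $\sqrt{d/2\pi}$ per unit volume. The hemisphere is optimal, but its usual generalization is the worst of all linear choices. Cross products give the exact optimum whenever they exist.

Outside the cases of Theorem 2, we know that the lower bound is strict, but we do not know the exact minimum. The smallest open case is $\mathbb G(5,2)$. Theorem 4 identifies an infimum and does not assert that a ball picture always attains it. These pictures are $d$-dimensional, so they do not replace a planar display such as GrassCaré.

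Our areas also refer to the uniform measure. For data concentrated near one subspace, alignment to that subspace avoids the seam altogether. Finally, all linear seams meet random pencils equally often. The improvement in tracking thus concerns generic directions of motion, and does not apply to uniformly random rank-one steps.

## APPENDIX

*Proof of Theorem 4.* A vector bundle over a ball is trivial, so every edge is a seam. It remains to construct pictures whose edges have area close to $s=s(m,r)$.

For $r=1$, use the hemisphere. For $(m,r)=(4,2)$, we have $\mathbb G^+=S^2\times S^2$, and a cross-product form is a linear function on one factor. The product of its positive hemisphere with a punctured sphere is a ball, whose edge has area $s$. In every other case $d\ge6$.

*Step 1: a smooth, nearly optimal hypersurface.* Let $f=\pm1$ be the sign of an odd perimeter minimizer. Choose smooth functions $f_k:\mathbb G^+\to[-1,1]$ with $f_k\to f$ in $L^1$ and $\int\|\nabla f_k\|\to2s$. Passing to odd parts preserves these properties, so we take $f_k$ odd.

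Let $P_k(\lambda)$ be the perimeter of $\{f_k>\lambda\}$. Lower semicontinuity gives $\liminf_k P_k(\lambda)\ge s$ for $|\lambda|<1$, and the coarea formula gives $\int_{-1}^1P_k\to2s$. Hence $P_k\to s$ in $L^1(-1,1)$. Applying (7) with the Plücker map yields
$$\mathbb E\,\sigma\{f_k+\tau\langle g,a\rangle=0\}\le\int_{-1}^1p_\tau(\lambda)P_k(\lambda)\,d\lambda+\tau\rho_d\int p_\tau(f_k)\,d\mathbb U.$$
As $k\to\infty$, the right side has limit at most $s+\rho_de^{-1/(2\tau^2)}$. So for any $\varepsilon>0$ there is a smooth odd function $F$, with regular value $0$, such that $\sigma\{F=0\}\le s+\varepsilon$. Put $E:=\{F\ge0\}$.

*Step 2: making $E$ simply connected.* We use general position and regular neighborhoods as in Rourke and Sanderson (1972). Take a fine smooth triangulation of $\mathbb G$ in which $\{F=0\}$ is a subcomplex, and lift it to $\mathbb G^+$. Let $K$ be the 2-skeleton. Then $E\cup K$ is connected and simply connected, since it is a subcomplex containing the 2-skeleton of $\mathbb G^+$.

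Because $2+2<d-1$, a small piecewise-linear isotopy preserving $E$ moves $K$ so that $K\cap(-K)=\emptyset$. To obtain it, treat one pair of simplices at a time, applying general position first within $\partial E$ and then away from it. Keep each move small enough to preserve the disjointness already achieved.

Subdivide symmetrically so that $K$ and $-K$ are full subcomplexes. Let $N$ be a thin regular neighborhood of $K$, compatible with this subdivision and disjoint from $-N$. Since $K$ has codimension at least two, we can make the area of $\partial N$ less than $\varepsilon$. Set
$$E':=\overline{(E\cup N)\setminus(-N)}.$$
Then $E'$ and $-E'$ are compact piecewise-linear manifolds with disjoint interiors, and together they cover $\mathbb G^+$. Their common boundary lies in $\partial E\cup\partial N\cup(-\partial N)$, so it has area at most $s+3\varepsilon$.

The manifold $E\cup N$ deformation retracts onto $E\cup K$. We obtain $E'$ from it by deleting a regular neighborhood of a complex of codimension at least three. Hence $E'$ is connected and simply connected.

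*Step 3: cutting $E'$ to a ball.* Wall (1971) proves that if $(W;\partial_-W,\partial_+W)$ is a compact connected $d$-dimensional cobordism, and $(W,\partial_-W)$ is $k$-connected with $k\le d-4$, then $W$ can be built from $\partial_-W$ without handles of index at most $k$. Apply this with $k=1$, where $W$ is $E'$ minus a small open interior ball and $\partial_-W$ is the boundary of that ball.

The dual decomposition builds $W$ from $\partial E'$ using handles of index at most $d-2$. Thus $W$ is a regular neighborhood in $E'$ of $\partial E'\cup D$, for a polyhedron $D$ of dimension at most $d-2$. It follows that $\operatorname{int}E'\setminus D$ is a closed ball with an open collar attached, and so is an open ball. It projects homeomorphically onto an open subset of $\mathbb G$. The edge of this picture is the image of $\partial E'\cup D$, which has area at most $s+3\varepsilon$. $\square$
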